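\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hopf}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Le}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tracks}{\operatorname{Tracks}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\sh}{\mathbin{\sqcup\mkern-3mu\sqcup}}
\newcommand{\cn}[1]{[\![#1]\!]}

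\title{Strict Propriety, Autocorrelations, and White Noise\\ for Scoring Rules on Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A score for probabilistic forecasts should prefer the true law to every other law. For forecasts of unparametrized paths in $\R^n$, Bonnier and Oberhauser constructed proper scores that respect concatenation and time reversal. We show that the strict propriety of these scores has a sharp threshold. Consider the laws whose signature has mean-square radius of convergence greater than $r\ge1$. For the quadratic loss, and for a family of Huber-type losses, the score is strictly proper on this class if and only if $r\ge n^{1/4}$. Above the threshold, the quadratic divergence controls the expected signature at a H\"older rate. Below it, every forecast in the class shares its score with infinitely many others. The proofs rest on an inversion formula for the autocorrelation of a signature, and on the construction of a random piecewise linear path whose signature is a white noise.
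\end{abstract}

\section{Introduction}

A scoring rule is \emph{proper} if reporting the true law minimizes the expected score, and \emph{strictly proper} if no other report does. Any decision problem yields a proper rule through its Bayes acts \cite{Dawid,GR}. Strictness is a separate matter, and it is the property needed to identify a model by minimizing a score.

Bonnier and Oberhauser \cite{BO} applied this construction to \emph{tracks}, that is, paths up to reparametrization and backtracking. With $\Phi$ the signature map and $L$ a convex function, their Bayes act and score are
\[
a_\mu=\operatorname*{argmin}_{a}\ \E_{\bX\sim\mu}L\big(\Phi(\bX)a^{-1}\big),\qquad s(\bx,\mu)=L\big(\Phi(\bx)a_\mu^{-1}\big).
\]
Their main theorem \cite[Theorem 4.2]{BO} concerns the existence and uniqueness of $a_\mu$ and its behaviour under concatenation and reversal. It identifies point masses, but does not say whether $a_\mu$ determines a general law $\mu$. This article takes up that question.

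\paragraph{What a Bayes Act Sees.}
For a score built on the difference $\Phi(\bx)-a$, the quadratic Bayes act is the expected signature, and strictness is a moment problem. For the quotient $\Phi(\bx)a^{-1}$ the situation is different. The quadratic Bayes act records, up to a common factor, only the \emph{autocorrelations}
\[
\sum_u\E\big[\Phi^u\,\Phi^{uw}\big],
\]
where $u$ and $w$ are words. Each of these mixes signature moments of arbitrarily high degree. We have to decide whether the mixing can be undone.

\paragraph{A Threshold at the Fourth Root of the Dimension.}
Let $R(\mu)$ be the supremum of all $r$ with $\sum_m r^{2m}\E_\mu\|\Phi_m\|^2<\infty$. Our main result, Theorem~\ref{thm:main}, shows for a family of losses that includes the quadratic one, and for $r\ge1$, that
\[
s\text{ is strictly proper on }\{\mu:R(\mu)>r\}\quad\Longleftrightarrow\quad r\ge n^{1/4}.
\]
Below the threshold strictness fails at every law of the class, although all these laws are determined by their expected signatures.

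The exponent enters the two directions in different ways. To undo the mixing we invert $1+J$, where $J$ contracts the first and last index of a tensor. This contraction costs a factor $\sqrt n$ and lowers the degree by two. To build counterexamples we average the squares of nearly $n^M$ orthonormal Lie polynomials of degree $M$. This gains a factor of nearly $n^{-M/2}$ in degree $2M$.

\paragraph{Outline.}
Section~\ref{sec:background} fixes notation and treats the one-dimensional case as an example. Section~\ref{sec:auto} relates Bayes acts to autocorrelations and proves the inversion formula. Section~\ref{sec:main} contains the main theorem and a quantitative version of its positive half. Section~\ref{sec:noise} constructs the white noise behind its negative half, with one combinatorial lemma deferred to Appendix~\ref{app:marker}.

\subsection{Related Work}

The closest work is \cite{BO}, from which we take the scores and their algebraic properties. We are not aware of an earlier proof or disproof of their strict propriety.

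Strictly proper scores on path space are available through kernels. Issa, Horvath, Lemercier and Salvi \cite[Proposition 3.3]{IHLS} prove that the signature kernel score is strictly proper on compact sets of paths with a monotone coordinate; see \cite{DD,Redhead} for its use in forecasting. The normalized signatures of Chevyrev and Oberhauser \cite{CO} and the unitary developments of \cite{CL,LLN} separate laws without moment assumptions. All of these compare means of a feature map already known to determine the law. For the scores of \cite{BO} the relevant feature map is the autocorrelation, and we show that it has this property only above a threshold.

Chevyrev and Lyons \cite{CL} proved that an expected signature with infinite radius of convergence determines the law. For finite radius see Liu, Lyu and Ni \cite{LLyuN} and Zhao \cite[Corollary 19.2]{Zhao}, where a positive radius is shown to suffice. Lemma~\ref{lem:moments} is a version of this known fact. We include a short proof, based on the developments of \cite{CL}.

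Finally, the quadratic Bayes act turns out to be the outer factor of a multi-Toeplitz form. Such factorizations go back to Szeg\H{o} in one variable. In the free setting they are due to Popescu \cite{Popescu}, and Jury and Martin \cite{JM} treat unbounded forms. Proposition~\ref{prop:factor} is their type of argument applied to our form. The new ingredients of this article are Theorems~\ref{thm:inversion} and~\ref{thm:noise}.

\section{Tracks, Signatures, and Scoring Rules}\label{sec:background}

We collect standard facts on tensor series and signatures; see \cite{Reutenauer,Chen,HL}.

\paragraph{The Feature Space.}
Let $\Hopf=\prod_{m\ge0}(\R^n)^{\otimes m}$, with unit $\one$ and with the tensor product written as juxtaposition. We identify a word $w=i_1\cdots i_m$ with $e_{i_1}\cdots e_{i_m}$ and declare the words orthonormal. For $t\in\Hopf$ we write $t^w$ for the coefficient of $w$ and $t_m$ for the part of degree $m$. The series with $t^\emptyset=1$ form a group $\Hopf^\star$. The antipode $\alpha$ reverses each word $w$ and multiplies it by $(-1)^{|w|}$. For $r>0$ put
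\[
\|t\|_r^2=\sum_m r^{2m}\|t_m\|^2,\qquad |t|_r=\sum_m r^m\|t_m\|,\qquad \cF_r=\{t:\|t\|_r<\infty\}.
\]
We abbreviate $\|t\|=\|t\|_1$ and $\cF=\cF_1$, and call $t$ \emph{entire} if $|t|_r<\infty$ for all $r$. For $r<r'$ we have $\|t\|_r\le|t|_r\le C_{r,r'}\|t\|_{r'}$. Since $\|st\|=\|s\|\|t\|$ for homogeneous $s$ and $t$, Young's inequality gives
\begin{equation}\label{eq:young}
|st|_r\le|s|_r|t|_r,\qquad \|st\|_r\le|s|_r\|t\|_r,\qquad \|st\|_r\le\|s\|_r|t|_r.
\end{equation}
If $|s|_1<\infty$, we denote by $s^\dagger$ the adjoint of left multiplication by $s$ on $\cF$. Thus $(st)^\dagger=t^\dagger s^\dagger$, and
\begin{equation}\label{eq:dagger}
(s^\dagger t)^w=\sum_u s^ut^{uw},\qquad \|(s^\dagger t)_m\|\le\sum_k\|s_k\|\|t_{k+m}\|,\qquad |s^\dagger t|_r\le|s|_1|t|_r\quad(r\ge1).
\end{equation}
If $s,t$ are homogeneous and $\deg s\le\deg t$, then $s^\dagger(tf)=(s^\dagger t)f$ for all $f\in\cF$.

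\paragraph{The Space of Tracks.}
Let $\Tracks$ be the set of continuous bounded variation paths in $\R^n$ started at $0$, modulo tree-like equivalence. It is a group under concatenation $\star$, with inverse the reversal $\overleftarrow\bx$. The signature $\Phi(\bx)=(\int d\bx^{\otimes m})_{m\ge0}$ is entire, the map $\Phi$ is injective on $\Tracks$ \cite{HL}, and
\begin{equation}\label{eq:sig}
\Phi(\bx\star\by)=\Phi(\bx)\Phi(\by),\qquad \Phi(\overleftarrow\bx)=\Phi(\bx)^{-1}=\alpha(\Phi(\bx)),\qquad \Phi^u\Phi^v=\langle u\sh v,\Phi\rangle.
\end{equation}
Here the shuffle product has unit $\emptyset$ and satisfies $ui\sh vj=(u\sh vj)i+(ui\sh v)j$.

A \emph{law} is a probability measure on $\Tracks$ for the $\sigma$-algebra generated by the coordinates $\Phi^w$. We write $\mu\star\nu$ for the law of the concatenation of independent samples and $\overleftarrow\mu$ for the law of the reversal. We set
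\[
R(\mu)=\sup\{r:\E_\mu\|\Phi\|_r^2<\infty\},\qquad \cP_r=\{\mu:R(\mu)>r\}.
\]
Replacing $\|\cdot\|_r$ by $|\cdot|_r$ does not change $R(\mu)$.

\paragraph{Losses and Bayes Acts.}
We work with the following radial losses.

\begin{definition}\label{def:loss}
A function $L:\Hopf\to[0,\infty]$ is \emph{admissible} if
\[
L(t)=\psi(\|t-\one\|),\qquad \psi(x)=\int_0^x u\,\omega(u)\,du,
\]
where $\omega:[0,\infty)\to(0,\infty)$ is continuous and non-increasing and $u\omega(u)$ is strictly increasing. Following \cite{BO}, the right loss is $\Le(\bx,a)=L(\Phi(\bx)a^{-1})$ for $a\in\Hopf^\star$, and a Bayes act $a_\mu$ is a minimizer of $\E_\mu\Le(\bX,\cdot)$. The score, entropy and divergence are
\[
s(\bx,\mu)=\Le(\bx,a_\mu),\qquad H(\mu)=\E_\mu s(\bX,\mu),\qquad d(\nu,\mu)=\E_\nu s(\bX,\mu)-H(\nu).
\]
The score is \emph{strictly proper} on a class of laws if $d(\nu,\mu)>0$ for all $\mu\ne\nu$ in the class. The left versions are obtained from $L(a^{-1}\Phi(\bx))$.
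\end{definition}

The main example is the \emph{quadratic loss} $\psi(x)=x^2$, whose truncations are used in the experiments of \cite{BO}. Other examples are $\log\cosh x$ and $(1+x^2)^{p/2}-1$ for $1\le p\le2$.

\paragraph{A Toy Example: Tracks on the Line.}
For $n=1$ a track is its increment $x$, its signature is the power series $e^{xz}$, and $\cF$ is the Hardy space of the disc. Let $\mu$ have compact support and moment generating function $M$. Then
\[
\E_\mu\|\Phi f\|^2=\frac1{2\pi}\int_0^{2\pi}M(2\cos\theta)\,|f(e^{i\theta})|^2\,d\theta .
\]
Minimizing over $f(0)=1$ is Szeg\H{o}'s prediction problem. Its solution shows that $|a_\mu(e^{i\theta})|^2$ is proportional to $M(2\cos\theta)$. As $M(0)=1$, the quadratic Bayes act determines $M$ on $[-2,2]$, and hence $\mu$. The factorization survives in higher dimensions. It is the recovery of the moments that requires a new argument.

\section{Structure of the Autocorrelation}\label{sec:auto}

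The \emph{autocorrelation} of an entire series $g$ is $\tau(g)=g^\dagger g$. For a law with $\E_\mu\|\Phi\|^2<\infty$ we define
\[
\tau(\mu)=\E_\mu\tau(\Phi),\qquad Q_\mu(f)=\E_\mu\|\Phi f\|^2\in[0,\infty]\quad(f\in\Hopf),
\]
and write $Q_\mu(f,f')$ for the associated bilinear form. For $a\in\Hopf^\star$ the expected quadratic loss is $Q_\mu(a^{-1})-1$. Every word occurring in $\Phi u$ ends in $u$. Hence for words $u,v$,
\begin{equation}\label{eq:toeplitz}
Q_\mu(u,v)=\begin{cases}\tau(\mu)^w&\text{if }u=wv\text{ or }v=wu,\\0&\text{if neither word is a suffix of the other.}\end{cases}
\end{equation}

\paragraph{From Bayes Acts to Autocorrelations.}
We first solve the quadratic decision problem.

\begin{proposition}\label{prop:factor}
Let $\E_\mu\|\Phi\|^2<\infty$ and let $L$ be the quadratic loss. Then $\mu$ has a unique Bayes act $a_\mu$. With $h_\mu=1+H(\mu)$,
\begin{equation}\label{eq:factor}
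Q_\mu(f)=h_\mu\|a_\mu f\|^2\qquad\text{for all }f\in\Hopf.
\end{equation}
In particular $\tau(\mu)^w=h_\mu\langle a_\mu w,a_\mu\rangle$, and for two such laws
\begin{equation}\label{eq:divergence}
d(\nu,\mu)=h_\nu\,\|a_\nu a_\mu^{-1}-\one\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Write $Q=Q_\mu$. By \eqref{eq:young} and \eqref{eq:sig},
\begin{equation}\label{eq:below}
\|f\|\le|\Phi^{-1}|_1\|\Phi f\|=|\Phi|_1\|\Phi f\|.
\end{equation}
So $Q(f)\ge c\|f\|^2$ with $c=\E_\mu|\Phi|_1^{-2}>0$. By Fatou's lemma, $Q$ is lower semicontinuous under coefficientwise convergence. Therefore $\{Q<\infty\}$ is a Hilbert space with norm $Q^{1/2}$. It contains $\one$, and $f\mapsto f^\emptyset$ is continuous on it. The hyperplane $\{f^\emptyset=1\}$ has a unique element $b$ of least norm, characterized by
\begin{equation}\label{eq:normal}
Q(b,f)=0\quad\text{whenever }Q(f)<\infty\text{ and }f^\emptyset=0.
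\end{equation}
Thus $a_\mu=b^{-1}$ and $h_\mu=Q(b)$.

Define $S_i$ by $(S_it)^w=t^{wi}$, so that $t=t^\emptyset\one+\sum_i(S_it)e_i$. Distinct last letters are orthogonal, so $Q(\sum_if_ie_i)=\sum_iQ(f_i)$. If $Q(bt)<\infty$, then \eqref{eq:normal} gives
\[
Q(bt)=h_\mu(t^\emptyset)^2+\sum_iQ(b\,S_it).
\]
Iteration shows $Q(bt)\ge h_\mu\|t\|^2$ for all $t$. For polynomial $t$ we have $Q(bt)<\infty$ and the iteration terminates, so equality holds. Truncating a general $t$ and using lower semicontinuity gives $Q(bt)\le h_\mu\|t\|^2$. This proves \eqref{eq:factor}. The formula for $\tau(\mu)$ follows by polarization, and \eqref{eq:divergence} follows from \eqref{eq:factor} for $\nu$ with $f=a_\mu^{-1}$.
\end{proof}

\paragraph{From Autocorrelations to Signatures.}
Although $\tau$ is quadratic, on signatures it has a linear inverse. The inverse is bounded above the threshold, and so it commutes with expectations.

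\begin{theorem}\label{thm:inversion}
Let $r>n^{1/4}$ and $\gamma=2/(1-\sqrt n\,r^{-2})$. There is a linear map $P:\cF_r\to\Hopf$ such that
\begin{enumerate}
\item $\|(Pf)_m\|\le\gamma(\gamma/r)^m\|f\|_r$ for all $f\in\cF_r$ and $m\ge0$,
\item $P\tau(\Phi(\bx))=\Phi(\bx)$ for every track $\bx$.
\end{enumerate}
Consequently $P\tau(\mu)=\E_\mu\Phi$ for all $\mu\in\cP_r$.
\end{theorem}

\begin{proof}
For entire $t$ define
\[
(Tt)^w=\sum_u\langle u\sh uw,t\rangle,\qquad Ut=t^\emptyset\one+\sum_i(TS_it)e_i .
\]
The shuffle $u\sh uw$ is a sum of at most $2^{2|u|+|w|}$ words, and $|t^v|\le C_\epsilon\epsilon^{|v|}$ for every $\epsilon>0$. So the sums converge absolutely, and $Tt$ and $Ut$ are entire. By \eqref{eq:sig}, $T\Phi(\bx)=\tau(\Phi(\bx))$.

We separate the term $u=\emptyset$ and write the other indices as $u=vi$. If $w=w'j$, then
\[
vi\sh viw=(vi\sh viw')j+(v\sh viw)i .
\]
Summing, we get $(Tt)^w=(TS_jt)^{w'}+\sum_i(TS_it)^{iw}$. If $w=\emptyset$, then $vi\sh vi=2(v\sh vi)i$, and we get $(Tt)^\emptyset=t^\emptyset+2\sum_i(TS_it)^i$. Together these identities say
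\begin{equation}\label{eq:TU}
T=(1+J)U,\qquad\text{where}\quad (Jf)^w=c_w\sum_if^{iwi},
\end{equation}
with $c_\emptyset=2$ and $c_w=1$ otherwise.

Let $\bar v$ be the reversal of the word $v$. For $k\ge1$ we have $(J^kf)^w=c_w\sum_{|v|=k}f^{\bar vwv}$, so Cauchy--Schwarz gives
\[
\|J^kf\|_r\le2\big(\sqrt n\,r^{-2}\big)^k\|f\|_r .
\]
Hence $\Gamma=(1+J)^{-1}$ exists on $\cF_r$ and has norm at most $\gamma$. Now \eqref{eq:TU} reads $Ut=\Gamma Tt$, that is,
\[
t^\emptyset=(\Gamma Tt)^\emptyset,\qquad TS_it=S_i\Gamma Tt .
\]
Since $t^{i_1\cdots i_m}=(S_{i_1}\cdots S_{i_m}t)^\emptyset$, we obtain $PTt=t$ for the map
\[
(Pf)^{i_1\cdots i_m}=\big(\Gamma S_{i_1}\Gamma S_{i_2}\cdots\Gamma S_{i_m}\Gamma f\big)^\emptyset .
\]
This proves Item 2. Item 1 follows from $\sum_i\|S_if\|_r^2\le r^{-2}\|f\|_r^2$. Finally, if $\mu\in\cP_r$, then $\|\tau(\Phi)\|_r\le|\Phi|_r^2$ is integrable. Each coordinate of $P$ is a bounded functional on $\cF_r$, so it commutes with $\E_\mu$.
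\end{proof}

\paragraph{From Signatures to Laws.}
The last step is the moment problem, in the following form; compare \cite{CL,Zhao}.

\begin{lemma}\label{lem:moments}
If $R(\mu),R(\nu)>0$ and $\E_\mu\Phi=\E_\nu\Phi$, then $\mu=\nu$.
\end{lemma}

\begin{proof}
Fix $0<\epsilon<\min(R(\mu),R(\nu))$. Let $M_1,\dots,M_n$ be real skew-symmetric matrices whose operator norms satisfy $\sum_i\|M_i\|^2\le\epsilon^2$, and put $M(\Phi)=\sum\Phi^{i_1\cdots i_m}M_{i_1}\cdots M_{i_m}$, summed over all words. The partial sums by degree are bounded by $|\Phi|_\epsilon$. The matrix $M(\Phi)$ is orthogonal because $\alpha(\Phi)=\Phi^{-1}$, so its entries are bounded.

Let $\mathcal N$ be the set of bounded measurable $\phi$ with $\E_\mu[\phi\Phi^w]=\E_\nu[\phi\Phi^w]$ for all words $w$. It contains $1$. Let $\phi\in\mathcal N$ and let $\chi$ be an entry of some $M(\Phi)$. By \eqref{eq:sig}, the partial sums of $\chi\Phi^w$ are finite linear combinations of coordinates of $\Phi$. They are dominated by $\epsilon^{-|w|}|\Phi|_\epsilon^2$, which is integrable. Hence $\phi\chi\in\mathcal N$.

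So $\mu$ and $\nu$ agree on all products of such entries. By the monotone class theorem they agree on the $\sigma$-algebra these entries generate. Given $w=i_1\cdots i_m$, take $M_i=x\sum_{k:i_k=i}(E_{k-1,k}-E_{k,k-1})$, with matrix units indexed by $0,\dots,m$. The $(0,m)$ entry of $M(\Phi)$ is $x^m\Phi^w+O(x^{m+1})$ as $x\to0$. Thus every $\Phi^w$ is measurable for that $\sigma$-algebra.
\end{proof}

\section{Strictly Proper Scoring Rules for Tracks}\label{sec:main}

The results of Section~\ref{sec:auto} recover a law from its Bayes act above the threshold. Below it, the obstruction is the following theorem, which we prove in Section~\ref{sec:noise}.

\begin{theorem}\label{thm:noise}
Let $1\le r<n^{1/4}$. There is a law $\rho$, carried by countably many non-trivial piecewise linear tracks $\bx$ with $|\Phi(\bx)|_r<2$, such that $\tau(\rho)^w=0$ for every non-empty word $w$.
\end{theorem}

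We call such a law a \emph{white noise}. We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let $L$ be admissible.
\begin{enumerate}
\item\label{itm:exist} Every $\mu\in\cP_1$ has a unique Bayes act, and $s(\cdot,\mu)$ is finite. Moreover
\[
a_{\delta_\bx}=\Phi(\bx),\qquad a_{\mu\star\delta_\by}=a_\mu\Phi(\by),\qquad a^{\mathrm{left}}_{\overleftarrow\mu}=\alpha(a_\mu).
\]
\item\label{itm:strict} If $R(\mu),R(\nu)>n^{1/4}$ and $\mu\ne\nu$, then $a_\mu\ne a_\nu$ and $d(\nu,\mu)>0$.
\item\label{itm:fail} If $1\le r<n^{1/4}$, then for every $\mu\in\cP_r$ there are infinitely many $\nu\in\cP_r$ with $a_\nu=a_\mu$, and hence with $s(\cdot,\nu)=s(\cdot,\mu)$.
\end{enumerate}
In particular, for $r\ge1$, the right and left scores are strictly proper on $\cP_r$ if and only if $r\ge n^{1/4}$.
\end{theorem}

\begin{proof}
(\ref{itm:exist}) Put $\mathcal R(b)=\E_\mu\psi(\|\Phi b-\one\|)$ for $b\in\Hopf^\star$. By \eqref{eq:below} it is infinite unless $b\in\cF$. On $\Hopf^\star\cap\cF$ it is finite and continuous, because $\psi(x)\le\omega(0)x^2/2$ and $\E_\mu|\Phi|_1^2<\infty$. It is strictly convex, because $\psi$ is increasing and strictly convex and $\Phi$ is invertible. It is coercive, by Jensen's inequality and the bound $\E_\mu\|\Phi b\|\ge\|b\|\,\E_\mu|\Phi|_1^{-1}$. So it has a unique minimizer on this closed affine subspace of $\cF$, and $a_\mu$ is the inverse of that minimizer. The score is finite by \eqref{eq:young}.

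As in \cite{BO}, the three identities follow from uniqueness and from
\[
\Le(\bx,\Phi(\bx))=0,\qquad\Le(\bx\star\by,a\Phi(\by))=\Le(\bx,a),\qquad\Le^{\mathrm{left}}(\overleftarrow\bx,\alpha(a))=\Le(\bx,a).
\]
Since $R(\overleftarrow\mu)=R(\mu)$, the last formula also transfers all claims from the right score to the left one.

Next we reduce to the quadratic loss. For $b\in\Hopf^\star\cap\cF$ let $\kappa(\bx)=\omega(\|\Phi(\bx)b-\one\|)$, and let $\mu^b$ be the law proportional to $\kappa\mu$. The weight $\kappa$ is positive and bounded, so $R(\mu^b)\ge R(\mu)$ and $\mu^b$ determines $\mu$. By dominated convergence, the derivative of $\mathcal R$ at $b$ in a direction $f\in\cF$ with $f^\emptyset=0$ is $\E_\mu[\kappa\langle\Phi b,\Phi f\rangle]$. Also $\{Q_{\mu^b}<\infty\}=\cF$. Comparing with \eqref{eq:normal}, we find for all $\mu\in\cP_1$ that
\begin{equation}\label{eq:tilt}
a_\mu=b^{-1}\quad\Longleftrightarrow\quad b^{-1}\text{ is the quadratic Bayes act of }\mu^b .
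\end{equation}
In the rest of the proof, $h$ refers to the quadratic loss as in Proposition~\ref{prop:factor}.

(\ref{itm:strict}) By uniqueness, $d(\nu,\mu)=0$ implies $a_\mu=a_\nu$. So suppose $a_\mu=a_\nu=b^{-1}$. By \eqref{eq:tilt} and Proposition~\ref{prop:factor},
\[
\tau(\mu^b)/h_{\mu^b}=\tau(\nu^b)/h_{\nu^b}.
\]
Theorem~\ref{thm:inversion}, with $n^{1/4}<r<\min(R(\mu),R(\nu))$, gives $\E_{\mu^b}\Phi/h_{\mu^b}=\E_{\nu^b}\Phi/h_{\nu^b}$. The constant terms show that $h_{\mu^b}=h_{\nu^b}$. Lemma~\ref{lem:moments} now gives $\mu^b=\nu^b$, and so $\mu=\nu$.

(\ref{itm:fail}) Choose $r<r'<\min(R(\mu),n^{1/4})$, and let $\rho$ be the white noise of Theorem~\ref{thm:noise} for $r'$. The form $Q_\rho$ is bounded on $\cF$. By \eqref{eq:toeplitz}, $Q_\rho(f)=h_\rho\|f\|^2$ on $\cF$, where $h_\rho=\E_\rho\|\Phi\|^2>1$. Put $b=a_\mu^{-1}$ and $\sigma=\rho\star\mu^b$. Conditioning on the second factor gives
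\[
Q_\sigma=h_\rho\,Q_{\mu^b}.
\]
So the quadratic Bayes act of $\sigma$ is $b^{-1}$, and $h_\sigma=h_\rho h_{\mu^b}$.

It remains to remove the weight $\kappa$. For $u\ge1$ we have $\omega(2u+1)\ge\omega(3u)\ge\omega(u)/3$, and for $u\le1$ we have $\omega(2u+1)\ge\omega(3)$. Thus $\omega(2u+1)\ge c\,\omega(u)$ for all $u$ and some $c>0$. If $|\Phi(\bx)|_1<2$, then
\[
\|\Phi(\bx)\Phi(\by)b-\one\|\le2\|\Phi(\by)b-\one\|+1,
\]
and so $\kappa(\bx\star\by)\ge c\,\kappa(\by)$. It follows that
\[
\int\|\Phi\|_{r'}^2\,\kappa^{-1}\,d\sigma\le\frac4c\int\|\Phi\|_{r'}^2\,\kappa^{-1}\,d\mu^b<\infty .
\]
Hence $\kappa^{-1}\sigma$ normalizes to a law $\nu\in\cP_r$ with $\nu^b=\sigma$, and $a_\nu=a_\mu$ by \eqref{eq:tilt}. Repeating the construction gives laws $\nu_k\in\cP_r$ with Bayes act $a_\mu$ and $h_{\nu_k^b}=h_\rho^k\,h_{\mu^b}$. These are pairwise distinct.
\end{proof}

\paragraph{A Quantitative Form of Strict Propriety.}
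Because the inversion is bounded, a small divergence forces the signature moments to be close.

\begin{corollary}\label{cor:stable}
Let $L$ be the quadratic loss, $R>n^{1/4}$ and $0<\theta<1-\frac{\log n}{4\log R}$. If $\E_\mu|\Phi|_R^2\le A$ and $\E_\nu|\Phi|_R^2\le A$, then
\[
\|\E_\nu\Phi_m-\E_\mu\Phi_m\|\le C^{m+1}\,d(\nu,\mu)^{\theta/2}\qquad\text{for all }m,
\]
where $C$ depends only on $n,R,\theta$ and $A$.
\end{corollary}

\begin{proof}
We have $1\le h_\mu\le A$ and $|\tau(\mu)|_R\le A$. For $b=a_\mu^{-1}$, inequality \eqref{eq:below} and Cauchy--Schwarz give $\|b\|\le(Ah_\mu)^{1/2}\le A$. By \eqref{eq:factor},
\[
h_\mu a_\mu^w=Q_\mu(bw,\one)=\sum_ub^u\tau(\mu)^{uw}.
\]
As in \eqref{eq:dagger}, this gives $\|(a_\mu)_m\|\le A^2R^{-m}$, so $|a_\mu|_1\le C$. The same bounds hold for $\nu$. Write $d=d(\nu,\mu)$. From $a_\nu-a_\mu=(a_\nu a_\mu^{-1}-\one)a_\mu$ and \eqref{eq:divergence} we get $\|a_\nu-a_\mu\|\le C\sqrt d$. Now consider
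\[
x=\tau(\nu)/h_\nu-\tau(\mu)/h_\mu=a_\nu^\dagger a_\nu-a_\mu^\dagger a_\mu .
\]
The first expression gives $\|x_m\|\le2AR^{-m}$, and the second gives $\|x_m\|\le C\sqrt d$. Hence $\|x_m\|\le Cd^{\theta/2}R^{-(1-\theta)m}$. Fixing $n^{1/4}<r<R^{1-\theta}$, we obtain $\|x\|_r\le Cd^{\theta/2}$. By Theorem~\ref{thm:inversion},
\[
\E_\nu\Phi-\E_\mu\Phi=h_\nu\big(Px-(Px)^\emptyset\,\E_\mu\Phi\big),
\]
and the bound on $P$ finishes the proof.
\end{proof}

\begin{remark}
Items~\ref{itm:exist} and~\ref{itm:strict} use only \eqref{eq:sig} and the fact that signatures are entire. So they also hold for geometric rough paths, identified with their signatures. By \eqref{eq:sig}, $\E\|\Phi_m\|^2\le(4n)^m\|\E\Phi_{2m}\|$. Hence $R(\mu)=\infty$ whenever the expected signature is entire, as for paths of bounded length or Brownian motion. Scaling paths by $\lambda>0$ replaces $R(\mu)$ by $R(\mu)/\lambda$. Any class $\cP_r$ with $r>0$ can therefore be scored strictly properly after a change of units.
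\end{remark}

\begin{remark}
Item~\ref{itm:exist} is the counterpart of \cite[Theorem 4.2]{BO}, which is stated for general convex coercive losses. We gave a direct proof because the existence argument there treats $\|\cdot\|$ as submultiplicative, whereas $\|(\one+e_1)^2\|=\sqrt6>2=\|\one+e_1\|^2$. Inequality \eqref{eq:below} replaces that step. We make no claim about non-radial losses, nor about whether laws with $R(\mu)=n^{1/4}$ exactly can be added to the class in Item~\ref{itm:strict}.
\end{remark}

\section{White Noise on the Space of Tracks}\label{sec:noise}

We now prove Theorem~\ref{thm:noise}. Fix $1\le r<n^{1/4}$, so that $n\ge2$. Let $\tau_+(g)$ be $\tau(g)$ without its constant term. We will show that \emph{every} sufficiently rapidly decaying series without constant term is a positive combination of the series $\tau_+(\Phi(\bx))$. The method is successive approximation, as in the proof of the open mapping theorem. We first use exponentials of Lie polynomials and return to tracks at the end.

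\paragraph{Costs and Disjointness.}
A \emph{model} is a series $g=e^Ye^Z$ with $|g|_r<2$, where $Y$ and $Z$ are homogeneous Lie polynomials. Models are entire, and $|\tau_+(g)|_r\le4$ by \eqref{eq:dagger}. Define
\[
\cost(p)=\inf\Big\{\sum_{k\ge1}\lambda_k:\ p=\sum_{k\ge1}\lambda_k\tau_+(g_k),\ \lambda_k\ge0,\ g_k\text{ models}\Big\}\in[0,\infty].
\]
The cost is positively homogeneous, countably subadditive, and invariant under the action of the orthogonal group of $\R^n$.

We call homogeneous elements $s,t$ \emph{disjoint} if $s\cF\perp t\cF$. If $\deg s\le\deg t$, this is equivalent to $s^\dagger t=0$, which imposes $n^{\deg t-\deg s}$ linear conditions on $t$.

Let $\Delta$ be the algebra homomorphism given by $\Delta e_i=e_i\otimes\one+\one\otimes e_i$, and write $\Delta f=\sum f'\otimes f''$ with homogeneous factors. Lie polynomials satisfy $\Delta Z=Z\otimes\one+\one\otimes Z$ and $\alpha(Z)=-Z$. For a polynomial $f$ put
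\[
x\triangleleft f=\sum\alpha(f')\,x\,f'',\qquad\text{so that}\quad x\triangleleft(i_1\cdots i_m)=[\cdots[x,e_{i_1}],\dots,e_{i_m}].
\]
If $x$ is a Lie polynomial, then so is $x\triangleleft f$. We measure $f$ by
\[
\cn f=\sum_{k,l}r^{k+l}\,\|(\Delta f)_{k,l}\|,
\]
where $(\Delta f)_{k,l}$ is the part of bidegree $(k,l)$. This norm is submultiplicative, and additive over homogeneous parts. Moreover
\begin{equation}\label{eq:conorm}
|f|_r\le\cn f,\qquad|x\triangleleft f|_r\le|x|_r\cn f,\qquad\cn Z=2|Z|_r\ \text{ for Lie polynomials }Z.
\end{equation}

\paragraph{Halving the Error.}
To second order, the autocorrelation of $e^{\theta Y}e^{\theta q}$ contains the term $q^\dagger Y$, which we can prescribe, and products of $Y$ and $q$, which we do not want. The products become small on averaging over many orthogonal choices of $q$. Each round of corrections needs new choices, and the next definition records what is required.

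\begin{definition}
Let $p\ne0$ be homogeneous of positive degree. A \emph{supply} for $p$ consists of the following data for each $k\ge1$: a vector space $W_k$ of Lie polynomials of a single degree, a linear map $\partial$ from $W_k$ to Lie polynomials of a single degree, and a number $B_k\ge1$. We require that $\dim W_k\ge1024B_k^4$ and that every $q\in W_k$ satisfies
\begin{enumerate}
\item[(S1)] $|q|_r\le B_k\|q\|$ and $|\partial q|_r\le B_k\|q\|$,
\item[(S2)] $q^\dagger\partial q=\|q\|^2p$,
\item[(S3)] $q$ is disjoint from $p$ and from all elements of $W_l$ and $\partial W_l$ with $l<k$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:halving}
If $p$ has a supply, then $\cost(p)\le2048\sum_{k\ge1}2^{-k}B_k^4$.
\end{lemma}

\begin{proof}
Let $\cU_k$ be the unital algebra generated by all $W_l$ and $\partial W_l$ with $l\le k$, so that $\cU_0=\R\one$. It is graded, it is stable under $\alpha$, and $\Delta\cU_k\subset\cU_k\otimes\cU_k$. Say that a series has \emph{$k$-size at most $\epsilon$} if it equals $f+p\tilde f$, where all homogeneous parts of $f$ and $\tilde f$ lie in $\cU_k$ and $\cn f+\cn{\tilde f}\le\epsilon$. Removing the constant term preserves this property.

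\emph{Claim.} If $x$ has no constant term and has $(k-1)$-size at most $\epsilon$, then there is a series $x'$ with $\cost(x')\le1024B_k^4\epsilon$ such that $x-x'$ has $k$-size at most $\epsilon/2$.

The lemma follows from the claim. Indeed, $p$ has $0$-size at most $1$, so $k$ applications leave a remainder of $k$-size at most $2^{-k}$. By \eqref{eq:conorm} these remainders tend to zero in $|\cdot|_r$, and the costs add up to at most the stated bound.

To prove the claim we split $x$ into homogeneous terms and rescale. So we may assume that $\epsilon=1$ and that $x$ has positive degree and equals $f$ or $pf$, with $f\in\cU_{k-1}$ homogeneous and $\cn f=1$. Write $B=B_k$, and for $q\in W_k$ put
\[
Y_q=q\triangleleft f\quad\text{if }x=f,\qquad\qquad Y_q=(\partial q)\triangleleft f\quad\text{if }x=pf .
\]
This is a homogeneous Lie polynomial in $\cU_k$. It depends linearly on $q$, and $|Y_q|_r\le B\|q\|$.

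Let $\|q\|=1$ and $Y=Y_q$. By (S3), $q^\dagger$ annihilates every term of $Y$ in which $f'$ has positive degree. With (S2) and (S3) this gives
\begin{equation}\label{eq:relations}
q^\dagger(Yt)=xt,\qquad q^\dagger(xt)=0\qquad(t\in\cF).
\end{equation}
It follows that $Y^\dagger q^d=0$ for all $d\ge0$. This is clear for $d=0$, and for $d\ge1$ we have $\langle Yt,q^d\rangle=\langle xt,q^{d-1}\rangle=0$. Now expand
\begin{equation}\label{eq:expand}
\tau\big(e^{\theta Y}e^{\theta q}\big)=\sum_{a,b,c,d\ge0}\frac{\theta^{a+b+c+d}}{a!\,b!\,c!\,d!}\,(q^\dagger)^a(Y^\dagger)^b\big(Y^cq^d\big).
\end{equation}
By the relations just obtained, the non-zero terms $(q^\dagger)^a(Y^\dagger)^b(Y^cq^d)$ are among
\[
\|Y\|^{2b}\cdot\begin{cases}
q^{d-a}&b=c,\ a\le d,\\
Y^{c-b}q^d&b<c,\ a=0,\\
xY^{c-b-1}q^d&b<c,\ a=1.
\end{cases}
\]
Since $\|Y\|\le B$ and $\cn Y,\cn q\le2B$, each has $k$-size at most $(2B)^{a+b+c+d}$. So the part of \eqref{eq:expand} of order $j$ in $\theta$ has $k$-size at most $(8B|\theta|)^j/j!$.

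Set $\theta=1/(32B^2)$ and $N=\dim W_k$. With $q$ running through an orthonormal basis of $W_k$, define
\[
x'=\frac1{2N\theta^2}\sum_q\Big(\tau_+\big(e^{\theta Y_q}e^{\theta q}\big)+\tau_+\big(e^{-\theta Y_q}e^{-\theta q}\big)\Big).
\]
These products are models because $e^{2\theta B}<2$. Hence $\cost(x')\le\theta^{-2}=1024B^4$. The odd orders cancel, and reading off the second order gives
\[
x'=x+\frac1N\sum_q\Big(\tfrac12Y_q^2+Y_q\,q+\tfrac12q^2\Big)+x'' .
\]
As $8B\theta\le1$ and $\sum_{j\ge4}1/j!<1/16$, the remainder $x''$ has $k$-size at most $\theta^{-2}(8B\theta)^4/16=1/4$.

For the middle term, let each of $\Lambda,\Lambda'$ be one of the maps $q\mapsto q$ and $q\mapsto Y_q$. Then $\Delta\sum_q(\Lambda q)(\Lambda'q)$ is a sum of four isometric copies of $(\Lambda\otimes\Lambda')\sum_qq\otimes q$. Since $\|\sum_qq\otimes q\|=\sqrt N$, we get $\cn{\sum_q(\Lambda q)(\Lambda'q)}\le4B^2\sqrt N$. So the middle term has $k$-size at most $8B^2/\sqrt N\le1/4$, which proves the claim.
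\end{proof}

\paragraph{Constructing a Supply.}
Let $\cX_D$ be the span of those words of length $D$ in the letters $1,2$ in which one of the two letters occurs at most once. The following lemma provides a single solution of (S2). It is proved in Appendix~\ref{app:marker}.

\begin{lemma}\label{lem:marker}
There is $D_1\ge2$ such that, whenever $D\ge1$ and $\ell\ge2\max(D,D_1)$, some homogeneous Lie polynomial $z$ of degree $2\ell+2$ and norm $1$ has the following properties.
\begin{enumerate}
\item Every $p\in(\R^n)^{\otimes D}$ equals $z^\dagger y$ for a homogeneous Lie polynomial $y$ of degree $2\ell+2+D$ with $\|y\|\le2^{D+1}\|p\|$.
\item If $p\in(\R^n)^{\otimes D}$ is orthogonal to $\cX_D$, then $p$ and $z$ are disjoint.
\end{enumerate}
\end{lemma}

We turn this one solution into a supply. This is the only step that uses $r^4<n$.

\begin{lemma}\label{lem:high}
There are $D_0\ge D_1$ and $C$ such that $\cost(p)\le C^D\|p\|$ for all $D\ge D_0$ and $p\in(\R^n)^{\otimes D}$.
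\end{lemma}

\begin{proof}
Assume first that $p\perp\cX_D$ and $\|p\|=1$. Take $z$ and $y$ from Lemma~\ref{lem:marker} with $\ell=2D$. Their degrees are at most $6D$, so $|z|_r$ and $2|y|_r$ are at most $\beta=(4r^6)^D$. Independently of $D$, fix $\lambda>1$ with $\lambda r^4<n$ and an integer $m_0\ge6$ with $\lambda^{m_0}>(4r^6)^4$. Put $M=m_0D$ and $M_j=2^jM$. For all sufficiently large $D$,
\begin{equation}\label{eq:large}
3n^{-D}\le\frac1{4M},\qquad\frac{n^M}{4M}\ge16(\lambda r^4)^M,\qquad\lambda^M\ge4096\,nM\beta^4 .
\end{equation}

By Witt's formula \cite{Reutenauer}, the Lie polynomials of degree $M$ form a space of dimension at least $(n^M-2n^{M/2})/M\ge n^M/(2M)$. Let $V_0$ consist of those that are disjoint from $p$, $z$ and $y$. This imposes at most $3n^{M-D}$ linear conditions, so $\dim V_0\ge16(\lambda r^4)^M$ by \eqref{eq:large}.

Given $V_j$, split it orthogonally as $V_j'\oplus V_j''$ with $\dim V_j''=\lceil\frac12\dim V_j\rceil$. Let $V_{j+1}$ be the span of all brackets of two elements of $V_j''$. Then $V_j$ consists of Lie polynomials of degree $M_j$, and
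\[
\dim V_{j+1}=\binom{\dim V_j''}{2}\ge\frac{(\dim V_j)^2}{16}.
\]
By induction $\dim V_j\ge16(\lambda r^4)^{M_j}$. Using \eqref{eq:large} again,
\[
\dim V_j'\ge(\lambda r^4)^{M_j}\ge4096\,nM_j\,(\beta r^{M_j})^4 .
\]
So $V_j'$ contains $2nM_j$ mutually orthogonal subspaces of dimension at least $1024(\beta r^{M_j})^4$. List all these subspaces as $E_1,E_2,\dots$ in order of increasing $j$, and set $B_k=\beta r^{M_j}$ if $E_k\subset V_j'$.

For $i>j$ the space $V_i$ lies in the span of $V_j''\cF$, so its elements are disjoint from those of $V_j'$. Hence $v^\dagger(v't)=\langle v,v'\rangle t$ for all $k,l$, all $v\in E_k$ and $v'\in E_l$, and all $t\in\cF$. Each $E_k$ lies in the span of $V_0\cF$, so its elements are disjoint from $p$, $z$ and $y$. Since $[v,z]^\dagger=z^\dagger v^\dagger-v^\dagger z^\dagger$, we obtain
\begin{align*}
[v,z]^\dagger\big([v',z]t\big)&=2\langle v,v'\rangle\,t,\\
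[v,z]^\dagger\big([v',y]t\big)&=\langle v,v'\rangle\,pt+v^\dagger(pv't)=\langle v,v'\rangle\,pt .
\end{align*}
Define $W_k=\{[v,z]:v\in E_k\}$ and $\partial[v,z]=2[v,y]$. The two identities give $\dim W_k=\dim E_k$, property (S2), and the disjointness from $W_l$ and $\partial W_l$ in (S3). Also $[v,z]$ is disjoint from $p$, because $v$ and $z$ are. For $q=[v,z]$ with $v\in E_k\subset V_j'$ we have
\[
|q|_r=r^{M_j}|z|_r\|q\|,\qquad|\partial q|_r=2r^{M_j}|y|_r\|q\|,
\]
which gives (S1). So we have a supply.

If $E_k\subset V_j'$ with $j\ge1$, then $k>2nM_{j-1}=nM_j$. As $r^4<n\le2^{n-1}$,
\[
\sum_k2^{-k}B_k^4\le\beta^4\Big(r^{4M}+\sum_{j\ge1}2^{-nM_j}r^{4M_j}\Big)\le2\beta^4r^{4M}.
\]
The right side is exponential in $D$, so Lemma~\ref{lem:halving} settles the case $p\perp\cX_D$.

For general $p$, let $O$ be the orthogonal map that sends $e_1,e_2$ to $(e_1+e_2)/\sqrt2,(e_1-e_2)/\sqrt2$ and fixes the other basis vectors. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $\cX_D$ and $O\cX_D$. For words $u,v\in\cX_D$ we have $|\langle u,Ov\rangle|=2^{-D/2}$. Hence $\|\Pi'\Pi\|\le(2D+2)2^{-D/2}\le1/2$ for large $D$. With $t=(1-\Pi'\Pi)^{-1}p$,
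\[
p=(1-\Pi)t+(1-\Pi')\Pi t,\qquad\|t\|\le2\|p\| .
\]
The first summand is orthogonal to $\cX_D$ and the second to $O\cX_D$. The case already treated applies to both, by the invariance of the cost.
\end{proof}

\begin{lemma}\label{lem:all}
There is $K\ge r$ such that $\cost(p)\le|p|_K$ for every $p\in\Hopf$ with $p^\emptyset=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:high} and subadditivity, it suffices to show that $\cost(\pm w)<\infty$ for the finitely many words with $0<|w|<D_0$. Let $\pi$ be the projection onto the degrees $1,\dots,D_0-1$. Let $p$ be homogeneous of such a degree, and take $z,y$ from Lemma~\ref{lem:marker} with $\ell=2D_0$. For small $\theta$, the series $e^{\theta y}e^{\theta z}$ is a model. Since $\deg y>\deg z\ge D_0$, expanding as in \eqref{eq:expand} gives
\[
\pi\tau\big(e^{\theta y}e^{\theta z}\big)=\theta^2z^\dagger y+O(\theta^3)=\theta^2p+O(\theta^3).
\]
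So the convex cone generated by the vectors $\pi\tau(g)$, with $g$ a model, is dense in the range of $\pi$. A dense convex subset of a finite-dimensional space is the whole space. Hence $\pm w=\pi x$ for a finite positive combination $x$ of series $\tau_+(g)$. The difference $\pm w-x$ is entire and vanishes in degrees below $D_0$. It has finite cost by Lemma~\ref{lem:high}, and therefore so does $\pm w$.
\end{proof}

\paragraph{From Models to Tracks.}
Lemma~\ref{lem:all} also lets us correct the error made in replacing a model by a signature.

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Let $\overline G$ be the closure of the signatures of piecewise linear tracks in the Banach algebra $\{t:|t|_K<\infty\}$. It is closed under products. In any Banach algebra the Lie--Trotter formulas hold:
\[
e^{Y+Z}=\lim_{k\to\infty}\big(e^{Y/k}e^{Z/k}\big)^k,\qquad e^{[Y,Z]}=\lim_{k\to\infty}\big(e^{Y/k}e^{Z/k}e^{-Y/k}e^{-Z/k}\big)^{k^2}.
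\]
So the elements $Z$ with $e^{\theta Z}\in\overline G$ for all real $\theta$ form a Lie algebra, and it contains $\R^n$. Thus every model lies in $\overline G$. By \eqref{eq:dagger}, $\tau$ is continuous for $|\cdot|_K$.

Let $p^\emptyset=0$ and $0<|p|_K<\infty$. By Lemma~\ref{lem:all} we can write $p=\sum_k\lambda_k\tau_+(g_k)$ with models $g_k$, weights $\lambda_k\ge0$ and $\sum_k\lambda_k\le2|p|_K$. Choose piecewise linear tracks $\bx_k$ with
\[
|\Phi(\bx_k)|_r<2,\qquad|\tau(\Phi(\bx_k))-\tau(g_k)|_K\le\tfrac14 .
\]
Then $p'=p-\sum_k\lambda_k\tau_+(\Phi(\bx_k))$ satisfies $|p'|_K\le|p|_K/2$. Repeat the step with $p'$, and so on. We obtain a positive measure $\rho_p$ of mass at most $4|p|_K$, carried by countably many piecewise linear tracks with $|\Phi|_r<2$, such that
\[
\int\tau_+(\Phi)\,d\rho_p=p .
\]
The trivial track contributes nothing to this integral, so we may remove it. The measure $\rho_{e_1}+\rho_{-e_1}$ is finite and non-zero, and it integrates $\tau_+(\Phi)$ to zero. Its normalization is the required law.
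\end{proof}

\appendix
\section{A Lie Polynomial with Small Self-Overlaps}\label{app:marker}

We construct a Lie polynomial that is concentrated on words which cannot overlap under a short shift. The idea is borrowed from comma-free codes \cite{GGW}.

\begin{proof}[Proof of Lemma~\ref{lem:marker}]
Let
\[
A_1=e_2\triangleleft e_1^\ell=\sum_{k=0}^\ell(-1)^k\binom\ell k\,e_1^k\,e_2\,e_1^{\ell-k},
\]
and let $A_2$ be obtained by exchanging the letters $1$ and $2$. We call the words of $A_i$ \emph{blocks of type $i$}. They have length $\ell+1$, and all their letters but one equal $i$. Put $z=[A_1,A_2]/(\sqrt2\,\|A_1\|^2)$, which has norm $1$. The first $D$ letters of any word of $z$ form a word in $\cX_D$. This proves Item 2.

Let $A_i^\circ$ be the part of $A_i$ with $2\le k\le\ell-2$, and put $z^\circ=[A_1^\circ,A_2^\circ]/(\sqrt2\,\|A_1\|^2)$. Since $\|A_1\|^2=\binom{2\ell}{\ell}\ge4^\ell/(2\ell+1)$,
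\[
\eta\coloneqq\frac{\|A_1-A_1^\circ\|}{\|A_1\|}\le2^{-\ell}\sqrt{(2\ell+1)(2\ell^2+2)} .
\]
Choose $D_1\ge2$ so that the right side is at most $2^{-\ell/2-3}$ for all $\ell\ge2D_1$. Then $\eta\le2^{-D-3}$ and $D\le\ell-2$. Moreover $\|z^\circ\|\le1$ and $\|z-z^\circ\|\le2\eta$.

We claim that there are no words $u,v$ of $z^\circ$ and no shift $1\le j\le\ell-2$ such that $u_{i+j}=v_i$ for all $1\le i\le2\ell+2-j$. Suppose otherwise, and split $u=u'u''$ and $v=v'v''$ into blocks. Blocks of different types have no common factor of length $3$. The blocks $u'$ and $v'$ have a common factor of length $\ell+1-j\ge3$, so they have the same type. Hence $u''$ and $v'$ have different types. But the first $j$ letters of $u''$ are the last $j$ letters of $v'$. For $j\ge3$ this is excluded as before. For $j\le2$ it is excluded because each word of $A_i^\circ$ begins and ends with $ii$. This proves the claim.

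Consider the linear map $\Psi x=z^\dagger(z\triangleleft x)$ on $(\R^n)^{\otimes D}$. For a word $x$ and $I\subset\{1,\dots,D\}$, let $x_I$ be the subword in the positions $I$, and put
\[
\pi_I(z,x)=\alpha(x_I)\,z\,x_{I^c}.
\]
Extend this bilinearly. Up to sign it permutes the tensor factors of $z\otimes x$, so $\|\pi_I(z,x)\|=\|z\|\|x\|$. We have $z\triangleleft x=\sum_I\pi_I(z,x)$, and the term $I=\emptyset$ contributes $x$ to $\Psi x$. For $I\ne\emptyset$, the claim with $j=|I|$ gives $(z^\circ)^\dagger\pi_I(z^\circ,x)=0$. Hence $\|z^\dagger\pi_I(z,x)\|\le4\eta\|x\|$, and therefore
\[
\|\Psi-1\|\le2^{D+2}\eta\le\tfrac12 .
\]
The Lie polynomial $y=z\triangleleft\Psi^{-1}p$ satisfies $z^\dagger y=p$ and $\|y\|\le2^{D+1}\|p\|$. This proves Item 1.
\end{proof}

\end{document}
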